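\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator*{\kmax}{k-max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Discrete Convexity on the Symmetric Group]{Talagrand's Discrete Convexity Problem on the Symmetric Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a version of Talagrand's ``control by several points'' inequality on the symmetric group. It applies to every spread random matching, once the number of points exceeds a constant depending only on the spread constant. Combined with the recent solution of Talagrand's discrete convexity problem for product measures, it solves that problem for uniformly random permutations. As applications, we extend the Kwapie\'n--Sch\"utt estimate from the maximum to all monotone subadditive functions, and we show that averages over permutations and over all maps are equivalent for every $1$-unconditional norm on $\R^n$.
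\end{abstract}

\maketitle

\section{Introduction and Main Results}

Averages over the symmetric group $\Sn$ are a basic tool in the local theory of Banach spaces. The model result, due to S.~Kwapie\'n and C.~Sch\"utt \cite[Theorem 1.1]{KS1}, is that every $a\in\R^{n\times n}$ satisfies
\begin{equation}\label{eq:KS}
\frac1{n!}\sum_{\pi\in\Sn}\max_{1\le i\le n}|a_{i\pi(i)}|\simeq\frac1n\sum_{j=1}^ns(j).
\end{equation}
Here $s(1)\ge s(2)\ge\dots$ are the absolute values of the entries of $a$, and $\simeq$ means equivalence up to absolute constants. Other symmetric norms were studied in \cite{KS2,MSS,J}. R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP} estimated the sum of the $\ell$ largest of the numbers $|a_{i\pi(i)}|$. They found that any family of maps with uniform marginals and bounded pair correlations gives the same order as $\Sn$.

This suggests two questions. How large is the average of a functional that is neither symmetric nor convex? And do correlation bounds still allow a comparison with the uniform distribution? We answer both for monotone subadditive functionals.

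Pair correlations are no longer enough. For $n$ prime, the affine permutations of $\mathbb F_n$ satisfy the hypotheses of \cite{LPP}. The largest number of points at which $\pi$ agrees with an affine permutation equals $n$ on this family. On $\Sn$ it has mean $O(\log n)$, since it reaches $k$ with probability at most $n^2/k!$. We therefore assume correlation bounds of all orders.

We identify maps with their graphs in $[n]^2$, where $[n]=\{1,\dots,n\}$. A \emph{matching} is a subset of a permutation. Following Talagrand \cite{T3}, a random set $Y$ is \emph{$p$-spread} if
\[
\Pro(U\subseteq Y)\le p^{|U|}\qquad\text{for every set }U.
\]
A family of sets is \emph{$p$-small} if there is a family $\mathcal U$ with $\sum_{U\in\mathcal U}p^{|U|}\le1/2$ such that each of the given sets contains a member of $\mathcal U$. For a set $S$ and a non-empty family $\D$ of sets, let
\[
d_q(S,\D)=\min_{D_1,\dots,D_q\in\D}|S\setminus(D_1\cup\dots\cup D_q)|.
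\]
For $\D\subseteq\Sn$ we write $\Pro(\D)=|\D|/n!$.

\begin{thm}\label{thm:main}
There is an absolute constant $L\in\N$ with the following property. Let $n,C\in\N$, let $\D\subseteq\Sn$ be non-empty, and let $Y$ be a $(C/n)$-spread random matching.
\begin{enumerate}[(a)]
\item For every integer $q\ge512C$,
\[
\E\Big(\frac q{512C}\Big)^{d_{2q}(Y,\D)}\le\Pro(\D)^{-q}.
\]
\item One can couple $Y$ with $1024C$ uniformly distributed, possibly dependent, permutations so that their union contains $Y$ almost surely.
\item With $K=LC$, the matchings $M$ satisfying
\[
d_K(M,\D)>K\ln\frac1{\Pro(\D)}
\]
form a $(C/n)$-small family. In particular, if $\Pro(\D)\ge1-\frac1{2K}$, then the matchings that are not contained in a union of $K$ members of $\D$ form a $(C/n)$-small family.
\end{enumerate}
\end{thm}

The last statement is Talagrand's discrete convexity conjecture \cite[Conjecture 7.1]{T3}, with the uniform measure on $\Sn$ in place of a product measure. For product measures, its consequence for suprema of additive functions was proved by Park and Pham \cite{PP} (see also \cite{BMM}). Li proved the fractional version of the conjecture, which is the analogue of (b); we quote this result from the account in \cite{Tr}. The full conjecture for product measures was settled in the recent preprint \cite{O}. We use that theorem in the proof of (c), whereas the proofs of (a) and (b) are self-contained.

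The product results do not transfer directly. A Bernoulli subset of $[n]^2$ of density $1/n$ typically has a row with about $\log n/\log\log n$ points, so no bounded number of permutations covers it.

A uniformly distributed permutation is $(3/n)$-spread. For this choice of $Y$, part (a) is the counterpart of Talagrand's inequality on control by several points in product spaces \cite[Theorem 3.1.1]{T2}. The classical isoperimetric inequalities on $\Sn$ concern the Hamming distance \cite{M} and the convex distance \cite[Theorem 5.1]{T2}. We know of no earlier form of (a), even for uniform $Y$.

Our proof uses little about permutations. Given a graph on a finite set $E$, call $S\subseteq E$ \emph{stable} if no two of its points are adjacent. For $A\subseteq E$, let $A^\circ$ be the set of points of $A$ that have no neighbour in $A$. A \emph{Bernoulli set of density $p$} contains each point independently with probability $p$.

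\begin{thm}\label{thm:general}
Consider a graph on a finite set $E$, a random subset $W$ of $E$, and numbers $\lambda>0$, $\Delta\ge1$. Assume that
\begin{enumerate}[(i)]
\item every point has at most $\Delta/\lambda$ neighbours,
\item $W$ can be coupled with a Bernoulli set $X$ of density $\lambda/(1+\lambda)$ so that $X^\circ\subseteq W$.
\end{enumerate}
Put $\kappa=\lambda/(32\Delta e^{2\Delta})$. Let $p>0$, let $Y$ be a $p$-spread random stable set, let $\D$ be a family of subsets of $E$ with $\alpha=\Pro(W\in\D)>0$, and let $q>p/\kappa$ be an integer.
\begin{enumerate}[(a)]
\item We have $\E(\kappa q/p)^{d_{2q}(Y,\D)}\le\alpha^{-q}$.
\item One can couple $Y$ with $2q$ possibly dependent copies of $W$ so that their union contains $Y$ almost surely.
\item If $q\ge2p/\kappa$ and $K=2k_0^2q$, where $k_0$ is the absolute constant of Theorem \ref{thm:product}, then the stable sets $S$ with $d_K(S,\D)>K\ln(1/\alpha)$ form a $p$-small family.
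\end{enumerate}
\end{thm}

Here are three settings in which the assumptions hold.

\begin{example}\label{ex:perm}
Join two points of $[n]^2$ if they share a row or a column. The stable sets are the matchings, and (i) holds with $\lambda=1/(2n)$ and $\Delta=1$. Given $X$, choose $W$ uniformly among the permutations containing $X^\circ$. The law of $W$ is invariant under permutations of the columns, so it is uniform on $\Sn$. Since
\[
\kappa=\frac1{64e^2n}>\frac1{512n},
\]
Theorem \ref{thm:main} follows from Theorem \ref{thm:general}. Take $q=512C$ in (b), and $q=1024C$, $L=2048k_0^2$ in (c).
\end{example}

\begin{example}\label{ex:maps}
Join two points of $[n]^2$ if they share a row. The stable sets are the partial maps. Completing $X^\circ$ by independent uniform values gives a uniformly distributed map from $[n]$ to $[n]$. We may use the same $\lambda$, $\Delta$ and $\kappa$ as in Example~\ref{ex:perm}.
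\end{example}

\begin{example}\label{ex:hardcore}
Let $W$ be the hard-core model on a graph of maximal degree $D$, so that $\Pro(W=S)$ is proportional to $z^{|S|}$ for stable $S$. Suppose that $z(D+1)\le A$, where $A\ge1$. Then (a), (b) and (c) hold with some $\kappa\ge z/(64Ae^{5A})$, as we check in Section \ref{sec:cover}. Note that $W$ itself is $z$-spread, and that $A$ need not lie below the uniqueness threshold.
\end{example}

We now return to averages. A function $F$ on the stable sets is \emph{monotone subadditive} if $F(\emptyset)=0$ and
\[
F(S)\le F(S\cup S')\le F(S)+F(S')
\]
whenever $S\cup S'$ is stable. In Examples \ref{ex:perm} and \ref{ex:maps} we attach to $F$ the matrix $a_{ij}=F(\{(i,j)\})$, with decreasing rearrangement $s$. The order statistics of \cite{LPP} control the deviations of every such function. Indeed, if $\pi$ is uniform on $\Sn$, $\Pro(F(\pi)\le t)>0$, $q\ge1536$ and $\ell\le n$, then
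\begin{equation}\label{eq:deviation}
\Pro\Big(F(\pi)>2qt+\sum_{k=1}^\ell\kmax_{1\le i\le n}a_{i\pi(i)}\Big)\le\Big(\frac{1536}q\Big)^{\ell+1}\Pro(F(\pi)\le t)^{-q},
\end{equation}
where $\kmax$ denotes the $k$-th largest value. This is Theorem \ref{thm:main}(a) together with Markov's inequality, because the event on the left forces $d_{2q}(\pi,\D)>\ell$ for $\D=\{\sigma\in\Sn:F(\sigma)\le t\}$.

To extend \eqref{eq:KS} to general $F$, one further term is needed. Let $\tau(F)$ be the least $t\ge0$ for which the matchings $M$ with $F(M)>t$ form a $(1/n)$-small family.

\begin{thm}\label{thm:average}
Let $F$ be a monotone subadditive function on the matchings of $[n]^2$, let $1\le r<\infty$, and put $m_r=\big(\frac1n\sum_{j=1}^ns(j)^r\big)^{1/r}$. Then
\[
c_1\big(\tau(F)+m_r\big)\le\Big(\frac1{n!}\sum_{\pi\in\Sn}F(\pi)^r\Big)^{1/r}\le\frac{c_2\,r}{1+\ln r}\big(\tau(F)+m_r\big),
\]
where $c_1,c_2>0$ are absolute constants.
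\end{thm}

The number of fixed points shows that the order $r/\ln r$ is optimal. For independent variables, this order was obtained by Talagrand \cite{T1} for norms of sums and by Junge \cite{J} for symmetric norms.

Our last result says that the two examples of \cite{LPP} give equivalent averages for every $1$-unconditional norm on $\R^n$, symmetric or not. Up to constants, such a permutation average therefore depends only on the distribution of each row.

\begin{thm}\label{thm:maps}
Let $\varphi:[0,\infty)^n\to[0,\infty)$ be subadditive and non-decreasing in each coordinate, with $\varphi(0)=0$. Then, for every $x\in\R^{n\times n}$,
\[
\frac1{n!}\sum_{\pi\in\Sn}\varphi\big((|x_{i\pi(i)}|)_{i=1}^n\big)\simeq\frac1{n^n}\sum_{g:[n]\to[n]}\varphi\big((|x_{ig(i)}|)_{i=1}^n\big).
\]
\end{thm}

Among the applications, only the lower bound by $\tau(F)$ depends on \cite{O}.

Section \ref{sec:iso} proves Theorem \ref{thm:general}(a), using a Bessel inequality for the effect of forcing a stable set into $X^\circ$ and a polynomial whose order of vanishing detects $d_2$. Parts (b) and (c) are deduced in Section \ref{sec:cover}, and Theorems \ref{thm:average} and \ref{thm:maps} in Section \ref{sec:appl}.

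\section{Notation and Preliminaries}

For $V\subseteq E$, let $N[V]$ consist of the points of $V$ and their neighbours. Assumption (i) gives
\begin{equation}\label{eq:nbhd}
|N[V]\setminus V|\le\Delta|V|/\lambda.
\end{equation}
The quantity $d_q(S,\D)$ is non-increasing in $q$, and
\begin{equation}\label{eq:split}
d_{q+q'}(S\cup S',\D)\le d_q(S,\D)+d_{q'}(S',\D).
\end{equation}

A uniform permutation contains a given matching of size $k$ with probability $(n-k)!/n!$. The geometric mean of $n,\dots,n-k+1$ is at least $(n!)^{1/n}\ge n/e$. Hence a uniform permutation is $(e/n)$-spread. A uniform map is $(1/n)$-spread.

Let $X$ be a Bernoulli set of density $\lambda/(1+\lambda)$. For $v\in E$ and $A\subseteq E$, put $\chi_v(A)=1$ if $v\in A$ and $\chi_v(A)=-\lambda$ otherwise. The variables $\chi_v(X)$ are independent, with mean $0$ and variance $\lambda$. With $\chi_T=\prod_{v\in T}\chi_v$, every real function $f$ on the subsets of $E$ therefore has an expansion
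\begin{equation}\label{eq:parseval}
f=\sum_{T\subseteq E}\hat f(T)\chi_T,\qquad\text{and}\qquad\E f(X)^2=\sum_{T\subseteq E}\lambda^{|T|}\hat f(T)^2.
\end{equation}

The discrete convexity theorem for product measures reads as follows.

\begin{thm}[\cite{O}]\label{thm:product}
There is an absolute constant $k_0\in\N$ with the following property. Let $E$ be finite, $0<p<1$, and let $\mathcal A$ be a family of subsets of $E$ to which a Bernoulli set of density $p$ belongs with probability at least $1-1/k_0$. Then the subsets of $E$ that are not contained in a union of $k_0$ members of $\mathcal A$ form a $p$-small family.
\end{thm}

\section{The isoperimetric inequality}\label{sec:iso}

In this section we work under the assumptions of Theorem \ref{thm:general} and prove part (a).

\subsection{The key ingredients}

Fix a real function $f$ on the subsets of $E$. For a stable set $V$, insert $V$ into $X$ and delete all neighbours of $V$. This produces
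\[
X_V=V\cup(X\setminus N[V]),
\]
and $V\subseteq(X_V)^\circ$. For stable $V$ and $U$, define
\[
h(V)=\E f(X_V),\qquad b(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}h(V).
\]
If the graph has no edges, then $b=\hat f$. The first lemma shows that one half of \eqref{eq:parseval} survives the deletions.

\begin{lemma}\label{lem:bessel}
We have
\[
\sum_{U\text{ stable}}\kappa^{|U|}b(U)^2\le\E f(X)^2.
\]
\end{lemma}

\begin{proof}
The variable $\chi_v(X_V)$ equals $1$ for $v\in V$, equals $-\lambda$ for $v\in N[V]\setminus V$, and equals $\chi_v(X)$ otherwise. Hence
\[
h(V)=\sum_{T\subseteq N[V]}(-\lambda)^{|T\setminus V|}\hat f(T).
\]
Let $U$ be stable and $V\subseteq U$. Then $U\cap N[V]=V$, so $T\setminus V=T\setminus U$ for all $T\subseteq N[V]$. It follows that
\[
b(U)=\sum_Tm(U,T)(-\lambda)^{|T\setminus U|}\hat f(T),\qquad m(U,T)=\sum_{\substack{V\subseteq U\\T\subseteq N[V]}}(-1)^{|U\setminus V|}.
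\]
Clearly $|m(U,T)|\le2^{|U|}$, and $m(U,T)=0$ unless $T\subseteq N[U]$. We also have $m(U,T)=0$ unless $U\subseteq N[T]$. Indeed, if $v\in U\setminus N[T]$, then adding $v$ to $V$ or removing it does not affect the condition $T\subseteq N[V]$, and the terms cancel in pairs.

The Cauchy--Schwarz inequality now gives
\[
b(U)^2\le4^{|U|}\Big(\sum_{T\subseteq N[U]}(2\lambda)^{|T\setminus U|}\Big)\Big(\sum_{T:\,U\subseteq N[T]}(\lambda/2)^{|T\setminus U|}\hat f(T)^2\Big).
\]
By \eqref{eq:nbhd}, the first sum is
\[
2^{|U|}(1+2\lambda)^{|N[U]\setminus U|}\le(2e^{2\Delta})^{|U|}.
\]
Since $8e^{2\Delta}\kappa=\lambda/(4\Delta)$, we obtain
\begin{align*}
\sum_{U\text{ stable}}\kappa^{|U|}b(U)^2
&\le\sum_T\hat f(T)^2\sum_{U\subseteq N[T]}\Big(\frac\lambda{4\Delta}\Big)^{|U|}\Big(\frac\lambda2\Big)^{|T\setminus U|}\\
&=\sum_T\hat f(T)^2\Big(\frac\lambda{4\Delta}+\frac\lambda2\Big)^{|T|}\Big(1+\frac\lambda{4\Delta}\Big)^{|N[T]\setminus T|}\\
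&\le\sum_T\hat f(T)^2\lambda^{|T|}\Big(\frac34e^{1/4}\Big)^{|T|}.
\end{align*}
The last step uses $\Delta\ge1$ and \eqref{eq:nbhd}. As $e^{1/4}<4/3$, the lemma follows from \eqref{eq:parseval}.
\end{proof}

The second lemma uses an alternating sum of the squares $b(U)^2$. That such a sum vanishes on sets which cannot be covered by two members of a family is an idea from the product case, due as far as we know to Li. We insert a complex parameter and use the order of vanishing.

\begin{lemma}\label{lem:zero}
Suppose that $h(V)=0$ for every stable $V$ that is contained in no member of $\D$. Then, for every stable $S$ and every $R>1$,
\[
R^{d_2(S,\D)}\,b(\emptyset)^2\le\sum_{U\subseteq S}R^{|U|}b(U)^2.
\]
\end{lemma}

\begin{proof}
Let $d=d_2(S,\D)$ and
\[
\Phi(\theta)=\sum_{U\subseteq S}(-\theta)^{|U|}b(U)^2,\qquad\theta\in\mathbb C.
\]
Expand the squares and, for fixed $V,V'$, sum over all $U$ with $V\cup V'\subseteq U\subseteq S$. This gives
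\[
\Phi(\theta)=\sum_{V,V'\subseteq S}(-1)^{|V|+|V'|}h(V)h(V')(-\theta)^{|V\cup V'|}(1-\theta)^{|S\setminus(V\cup V')|}.
\]
If $h(V)h(V')\ne0$, then each of $V$ and $V'$ lies in a member of $\D$, so $|S\setminus(V\cup V')|\ge d$. Thus $(1-\theta)^d$ divides $\Phi$, and
\[
\Psi(\theta)=\Phi(\theta)\Big(\frac{R^2-\theta}{R(1-\theta)}\Big)^d
\]
is a polynomial. On the circle $|\theta|=R$ we have $|R^2-\theta|=R|1-\theta|$, and hence $|\Psi|=|\Phi|$. By the maximum principle,
\[
R^db(\emptyset)^2=\Psi(0)\le\max_{|\theta|=R}|\Phi(\theta)|\le\sum_{U\subseteq S}R^{|U|}b(U)^2.\qedhere
\]
\end{proof}

\subsection{Control by two points}

Together, the lemmas give weights that depend on $\D$ but not on $Y$.

\begin{proposition}\label{prop:weights}
There are numbers $w(U)\ge0$, indexed by the stable sets, such that
\[
\sum_U\kappa^{|U|}w(U)\le\frac1\alpha\qquad\text{and}\qquad R^{d_2(S,\D)}\le\sum_{U\subseteq S}R^{|U|}w(U)
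\]
for all stable $S$ and all $R>1$.
\end{proposition}

\begin{proof}
Let $f(A)=1$ if $A^\circ$ is contained in a member of $\D$, and $f(A)=0$ otherwise. By assumption (ii),
\[
b(\emptyset)=\E f(X)=\E f(X)^2\ge\alpha.
\]
If a stable set $V$ lies in no member of $\D$, then neither does $(X_V)^\circ\supseteq V$, so $h(V)=0$. Lemmas \ref{lem:bessel} and \ref{lem:zero} show that $w(U)=b(U)^2/b(\emptyset)^2$ has both properties.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}(a)}

Put $R=\kappa q/p>1$. Colour the points of $E$ uniformly with $q$ colours, independently of each other and of $Y$. Let $Y_1,\dots,Y_q$ be the colour classes of $Y$. For any sets $U_1,\dots,U_q$,
\[
\Pro(U_1\subseteq Y_1,\dots,U_q\subseteq Y_q)\le\prod_{k=1}^q(p/q)^{|U_k|}.
\]
For disjoint sets this holds because $Y$ is $p$-spread, and otherwise the probability is zero. By \eqref{eq:split} and Proposition \ref{prop:weights},
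\[
\E R^{d_{2q}(Y,\D)}\le\E\prod_{k=1}^q\sum_{U\subseteq Y_k}R^{|U|}w(U)\le\Big(\sum_U(Rp/q)^{|U|}w(U)\Big)^q\le\alpha^{-q}.
\]
This is the assertion. \qed

\section{Couplings and small covers}\label{sec:cover}

Both remaining parts use the freedom in (a). For (b) we use that the constants do not depend on $|E|$, through the standard passage to empirical distributions. For (c) we use that $Y$ may be chosen after $\D$.

\subsection*{Proof of Theorem \ref{thm:general}(b)}

Take $m$ disjoint copies of the graph, and regard subsets of their union as $m$-tuples of subsets of $E$. A tuple $\mathbf W$ of independent copies of $W$ satisfies (i) and (ii) with the same $\lambda$ and $\Delta$. A tuple $\mathbf Y$ of independent copies of $Y$ is stable and $p$-spread.

Let $\D_m$ be the family of tuples whose empirical distribution is within $m^{-1/3}$ of the law of $W$ in total variation. Since $E$ is finite, Chebyshev's inequality gives $\alpha_m=\Pro(\mathbf W\in\D_m)\to1$. With $R=\kappa q/p>1$, part (a) yields
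\[
\Pro\big(d_{2q}(\mathbf Y,\D_m)\ge1\big)\le\frac{\alpha_m^{-q}-1}{R-1}\longrightarrow0.
\]
So for large $m$ there is a tuple $(y_j)_{j\le m}$, with empirical distribution within $m^{-1/3}$ of the law of $Y$, and there are tuples $(w_j^k)_{j\le m}\in\D_m$, $1\le k\le2q$, such that
\[
y_j\subseteq w_j^1\cup\dots\cup w_j^{2q},\qquad1\le j\le m.
\]
The empirical distributions of $(y_j,w_j^1,\dots,w_j^{2q})_{j\le m}$ are probability measures on a fixed finite set. Any subsequential limit is the required coupling. \qed

\subsection*{Proof of Theorem \ref{thm:general}(c)}

Put $u=2q\ln(1/\alpha)$. Since $\kappa q/p\ge2$, part (a) and Jensen's inequality give
\begin{equation}\label{eq:mean}
\E\,d_{2q}(Y,\D)\le q\log_2(1/\alpha)\le u
\end{equation}
for every $p$-spread random stable set $Y$. If $p\ge1$, this applies to each fixed stable set, and the family in (c) is empty. Assume that $p<1$, and let
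\[
\mathcal A=\{A\subseteq E:\ d_{2q}(S,\D)\le k_0u\text{ for every stable }S\subseteq A\}.
\]
Let $B$ be a Bernoulli set of density $p$, and let $Y$ be a stable subset of $B$ that maximizes $d_{2q}(\cdot,\D)$. As a subset of $B$, the set $Y$ is $p$-spread. By \eqref{eq:mean} and Markov's inequality, $\Pro(B\in\mathcal A)\ge1-1/k_0$. Thus Theorem \ref{thm:product} applies to $\mathcal A$.

If a stable set $S$ is contained in $A_1\cup\dots\cup A_{k_0}$ with all $A_k\in\mathcal A$, then \eqref{eq:split} gives
\[
d_K(S,\D)\le d_{2qk_0}(S,\D)\le\sum_{k=1}^{k_0}d_{2q}(S\cap A_k,\D)\le k_0^2u=K\ln(1/\alpha).
\]
Hence the family in (c) is part of the $p$-small family provided by Theorem \ref{thm:product}. \qed

\subsection*{Verification of Example \ref{ex:hardcore}}

Define $\lambda$ by $\lambda/(1+\lambda)=z(1+z)^{-D-1}$, so that $ze^{-A}\le\lambda\le z$. Replace each vertex by $m=\lceil z/\lambda\rceil$ copies, and identify the vertex with its first copy. Join two copies if the original vertices are adjacent. The new graph satisfies (i) with $\Delta=2A$. Let $X$ be a Bernoulli set of density $\lambda/(1+\lambda)$ in it.

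Reveal $W$ one vertex at a time. Given the states of any other vertices, a vertex is occupied with probability at most $z/(1+z)$. If an earlier neighbour of $v$ is occupied, then $v$ is vacant. Otherwise, all neighbours of $v$ are vacant with conditional probability at least $(1+z)^{-D}$. The conditional probability $\theta$ that $v\in W$ then satisfies
\[
\frac\lambda{1+\lambda}\le\theta\le\frac z{1+z}\le1-(1+\lambda)^{-m}.
\]
The outer terms are the probabilities that $X$ contains the first copy of $v$, and that it contains some copy of $v$. So we can generate $W$ in such a way that $v\in W$ only if $X$ contains a copy of $v$, and $v\in W$ whenever $X$ contains the first copy and no earlier neighbour is occupied.

Every first copy in $X^\circ$ then lies in $W$. Adjoining all other copies to $W$ and to each member of $\D$ gives (ii), and does not change $d_q(S,\D)$ for sets $S$ of original vertices. Theorem \ref{thm:general} now applies with $\kappa=\lambda/(64Ae^{4A})\ge z/(64Ae^{5A})$.

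\section{Applications of Theorem \ref{thm:main}}\label{sec:appl}

Below, $c,c',c''$ denote absolute constants. We first pass from medians to moments.

\begin{lemma}\label{lem:moments}
Let $g$ be a uniform permutation or a uniform map of $[n]$, and let $F$ be monotone subadditive on the stable sets of Example \ref{ex:perm} or Example \ref{ex:maps}, respectively. If $\Pro(F(g)\le t)\ge1/2$, then for all $r\ge1$, with $m_r$ as in Theorem \ref{thm:average},
\[
(\E F(g)^r)^{1/r}\le\frac{c\,r}{1+\ln r}(t+m_r).
\]
\end{lemma}

\begin{proof}
Put $R=\lceil2\sqrt r\rceil$ and $q=1536R$. Let $\D$ be the set of values of $g$ at which $F\le t$, and let $d=d_{2q}(g,\D)$. Since $g$ is $(3/n)$-spread, Theorem \ref{thm:general}(a) gives $\E R^d\le2^q$.

Let $B$ be the set of positions of the $n$ largest entries of $a$, and put $Z=\sum_{v\in g\cap B}a_v$. Cover all but $d$ points of $g$ by $2q$ members of $\D$. Monotonicity and subadditivity give
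\begin{equation}\label{eq:three}
F(g)\le2qt+d\,s(n)+Z.
\end{equation}
Let $H=|g\cap B|$. For $v\in B$,
\[
\E\,\mathbf 1_{\{v\in g\}}R^{H-1}=\sum_{U\subseteq B\setminus\{v\}}(R-1)^{|U|}\Pro(U\cup\{v\}\subseteq g)\le\frac3ne^{3R}.
\]
Put $\beta=r/\ln R$. Then $y^r\le\beta^rR^y$ for all $y\ge0$. Since $Z^r\le H^r\sum_{v\in g\cap B}a_v^r$, we obtain
\[
\E d^r\le\beta^r2^q\qquad\text{and}\qquad\E Z^r\le3Re^{3R}\beta^rm_r^r.
\]
Finally, $s(n)\le m_r$, $\beta\le2r/(1+\ln r)$ and $R\le3\sqrt r\le6r/(1+\ln r)$. In particular, $2^{q/r}$ and $(3Re^{3R})^{1/r}$ are bounded by absolute constants. Taking $L_r$-norms in \eqref{eq:three} proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:average}}

Let $\pi$ be uniform on $\Sn$. We begin with the lower bound. Since $F(\pi)\ge\max_ia_{i\pi(i)}$, estimate \eqref{eq:KS} for the matrix $(a_{ij}^r)$ gives $m_r\le c(\E F(\pi)^r)^{1/r}$.

By Markov's inequality, the set $\D=\{\sigma\in\Sn:F(\sigma)\le2L\,\E F(\pi)\}$ satisfies $\Pro(\D)\ge1-1/(2L)$. A matching $M$ with $F(M)>2L^2\,\E F(\pi)$ cannot be covered by $L$ members of $\D$. Theorem \ref{thm:main}(c) with $C=1$ therefore gives $\tau(F)\le2L^2\,\E F(\pi)$.

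For the upper bound, let $\mathcal U$ be a family witnessing that $\{M:F(M)>\tau(F)\}$ is $(1/n)$-small. It does not contain the empty set. Colour the points of $\pi$ independently and uniformly with $8$ colours. A set $U\in\mathcal U$ lies in one colour class with probability
\[
8^{1-|U|}\Pro(U\subseteq\pi)\le n^{-|U|}.
\]
For $|U|=1$ this is an equality, and for $|U|\ge2$ it follows from $8(e/8)^{|U|}\le1$. So with probability at least $1/2$ no colour class contains a member of $\mathcal U$. In that case $F$ is at most $\tau(F)$ on each class, and $F(\pi)\le8\tau(F)$. It remains to apply Lemma \ref{lem:moments} with $t=8\tau(F)$. \qed

\subsection*{Proof of Theorem \ref{thm:maps}}

For a partial map $M$, let $F(M)=\varphi(y)$, where $y_i=|x_{ij}|$ if $(i,j)\in M$ and $y_i=0$ if $M$ misses row $i$. This function is monotone subadditive. Let $\pi$ be a uniform permutation and $g$ a uniform map. Theorem \ref{thm:general}(b), applied in Example \ref{ex:maps} with $Y=\pi$, gives $\E F(\pi)\le c\,\E F(g)$.

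For the converse, we move the points of $g$ to larger entries in such a way that they form $16$ spread matchings. Let $\rho_i(j)\in[n]$ be the rank of $|x_{ij}|$ in row $i$, where the largest entry has rank $1$ and ties are broken arbitrarily. The variables $u_i=\rho_i(g(i))$ are independent and uniform on $[n]$. Let $\Omega$ be the event that
\[
|\{i:u_i\le u\}|\le4u\qquad\text{for all }u\in[n].
\]
By the union bound,
\[
\Pro(\Omega^c)\le\sum_{u\ge1}\binom n{4u}\Big(\frac un\Big)^{4u}\le\sum_{u\ge1}\Big(\frac e4\Big)^{4u}<\frac13.
\]

On $\Omega$, list the rows in order of increasing $u_i$ and deal them cyclically into $16$ classes. Row $i$ has position at most $4u_i$ in the list, so it has fewer than $u_i/4$ predecessors in its class. The set
\[
J_i=\{j:u_i/2<\rho_i(j)\le u_i\}
\]
has at least $u_i/2$ elements. Going through the list, choose $g'(i)$ uniformly among the elements of $J_i$ that have not yet been used in the class of $i$. There are always more than $u_i/4$ choices. The restrictions of $g'$ to the classes are matchings $Y_1,\dots,Y_{16}$. Off $\Omega$, let all $Y_k$ be empty. Since $|x_{ig'(i)}|\ge|x_{ig(i)}|$ on $\Omega$, we have
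\begin{equation}\label{eq:sixteen}
F(g)\mathbf 1_\Omega\le\sum_{k=1}^{16}F(Y_k).
\end{equation}

For every matching $U$, the construction gives
\[
\Pro(U\subseteq Y_k\mid g)\le\prod_{(i,j)\in U}\frac4{u_i}\mathbf 1_{\{\rho_i(j)\le u_i<2\rho_i(j)\}}.
\]
The factors belong to different rows, so they are independent, and each has mean at most $4/n$. Thus every $Y_k$ is $(4/n)$-spread. By Theorem \ref{thm:main}(b) and \eqref{eq:sixteen},
\[
\E F(g)\mathbf 1_\Omega\le c'\,\E F(\pi).
\]
Markov's inequality now shows that $F(g)\le6c'\,\E F(\pi)$ with probability at least $1-\frac13-\frac16=\frac12$. Moreover, \eqref{eq:KS} gives $m_1\le c\,\E F(\pi)$. Lemma \ref{lem:moments} for uniform maps, with $r=1$, yields $\E F(g)\le c''\,\E F(\pi)$. \qed

\end{document}
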